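# Trading Experts for Training Sequences in Online Sequence Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A short sequence can be predicted well by running Weighted Majority on a pool of experts learned from earlier sequences. Eban, Birnbaum, Shalev-Shwartz and Globerson (2012) showed that $m$ training sequences suffice to compete with the best $r$ context trees of norm $B$, up to an excess log-loss of $\tilde O(B\sqrt{r/m})$. Weighted Majority pays only logarithmically for the size of its pool, so it is natural to ask how far this bound improves if the learner may return $R\ge r$ trees. We allow these trees norm $2B$ and show that the minimax excess loss is

$$\tilde\Theta\left(\frac{r^{5/4}B}{\sqrt{mR}}+\frac{rB^2}{m}\right).$$

The upper bound holds for all $B\ge1$ and $m\ge rB^2$, and uses a computationally inefficient algorithm. The matching lower bound holds when, in addition, $R\ge r^2$, $B\ge r^{1/4}\ln k$, and the alphabet size $k$ and the sequence length are polynomially large. Without the two extra conditions on $R$ and $B$, our bounds differ by at most $r^{1/4}$ and logarithmic factors.

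## 1. Introduction

A forecaster facing a short sequence has little time to adapt, and must rely on what it learned beforehand. Eban et al. (2012) proposed storing this knowledge in a pool of $r$ context trees, fitted to $m$ training sequences. Their guarantee charges $\tilde O(B\sqrt{r/m})$ for learning the pool. It adds a regret term, logarithmic in the size of the pool, for finding the right member at test time.

The second charge grows so slowly that we can afford many more than $r$ experts. Training sequences, on the other hand, may be hard to obtain. We therefore keep the benchmark fixed, namely the best $r$ trees of norm $B$, and ask at what rate additional experts can replace data. The learner may return $R$ trees of norm $2B$.

For fixed $r$ and large alphabets, we find that the excess loss depends on the product $mR$, up to logarithmic factors, until it reaches a floor of order $B^2/m$. One might expect the general problem to split into $r$ separate ones, each with $m/r$ sequences and $R/r$ experts. This would give the rate $rB/\sqrt{mR}$. We show that the correct factor is $r^{5/4}$ rather than $r$, once $R\ge r^2$, $B\ge r^{1/4}\ln k$, and the alphabet and the sequences are large enough.

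The reason is an ambiguity in the data. Additional experts help by betting on rare symbols that were seen in training. Such a bet pays only if it is attached to a tree that also predicts the rest of the new sequence, and one sighting of a symbol need not reveal which tree that is. Using lines in a finite plane, we force the learner to place each bet about $\sqrt r$ times. Our algorithm shows that $\sqrt r$ copies are always enough.

## 2. Problem Formulation

Sequences are nonempty strings of length at most $T$ over $\Sigma=[k]$. A *node* is a string $c$ of length less than $T$. Its level is $d(c)=|c|+1$, and its parent is obtained by deleting its oldest symbol. The feature vector $\psi$ of a history equals $1/d(c)$ at each suffix $c$ of the history, and zero elsewhere. Thus $\|\psi\|^2\le2$ and $\|\psi\|_1\le H:=\sum_{d\le T}1/d$.

A context tree is a matrix $U$ with *entries* indexed by $i=(\sigma,c)$. It assigns the scores $U\psi\in\mathbb R^k$. Let $\mathcal H_B$ be the set of trees of Frobenius norm at most $B$. This is the class of Eban et al., with their discount $d^{-2}$ moved into the features. (Their Eq. 5, as printed, makes deep nodes cheaper. We follow their text, in which deep nodes are more expensive.)

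We use their log-loss and hindsight loss:

$$\ell(z,y)=\ln\sum_{\sigma}e^{\mathbb 1[\sigma\ne y]+z_\sigma-z_y},\qquad L(U,x)=\frac1{|x|}\sum_t\ell(U\psi_t,x_t),\qquad L(F,x)=\min_{U\in F}L(U,x),$$

where $\psi_t=\psi(x_{1:t-1})$. Put $L_{\mathcal D}(F)=\mathbb E_{x\sim\mathcal D}L(F,x)$.

A learner, possibly randomized, receives $m$ independent draws from $\mathcal D$ and returns $F\subset\mathcal H_{2B}$ with $|F|\le R$. We study

$$\mathcal E=\inf_{\text{learner}}\ \sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(F)-\min_{F^*\subset\mathcal H_B,\ |F^*|\le r}L_{\mathcal D}(F^*)\Big).$$

**Throughout, $B\ge1$, $R\ge r$ and $m\ge rB^2$.** A tilde hides powers of $\ln(kTmR)$, and $\lesssim$ hides absolute constants. The known guarantee is the following consequence of Corollary 1 of Eban et al. (2012).

**Theorem 1** *Minimizing the training hindsight loss over $r$ trees in $\mathcal H_B$ gives expected excess loss $\tilde O(B\sqrt{r/m})$.*

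Bounds on the hindsight loss carry over to the average loss of Weighted Majority (Littlestone and Warmuth, 1994), because

$$L(F,x)\le \mathrm{WM}(F,x)\le L(F,x)+O\big(B\sqrt{\ln R/|x|}\big).$$

The right inequality is the usual regret bound with a tuned learning rate. The left one holds for every learning rate $\eta>0$: sum Jensen's inequality $\langle w_t,\ell_t\rangle\ge-\eta^{-1}\ln\langle w_t,e^{-\eta\ell_t}\rangle$ over the rounds.

## 3. The Learning Algorithm

The algorithm grows its pool in rounds. In each round it enumerates short descriptions of $r$ trees, surrounds these trees with sparse random perturbations, and uses fresh data to decide what to keep.

Let $\lambda=C_0+\ln(kTmR)$, where $C_0$ is a large absolute constant. Hidden constants will not depend on $C_0$, so a spare power of $\lambda$ absorbs any of them. Set

$$\epsilon=\lambda^{25}\Big(\frac{r^{5/4}B}{\sqrt{mR}}+\frac{rB^2}m\Big),\qquad J=\lceil\lambda^6\rceil,\qquad s=\Big\lfloor\frac m{3J}\Big\rfloor,\qquad \delta=\frac{\lambda^{15}rB^2}{s\epsilon}.$$

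If $\epsilon\ge2B$ we return the zero tree. If $R<\lambda^{10}r$ we use Theorem 1. In the remaining case $s\gtrsim m/\lambda^6$, $\epsilon\ge1/m$ and $\delta\le\lambda^{-2}$.

### 3.1. Skeletons and keys

Write $|U|_*=\max_\psi\|U\psi\|_\infty$, where the maximum is over all histories. The *skeleton* $\mathrm{sk}_v(U)$ consists of the entries $(\sigma,c)$ with

$$\sum_{c'\text{ in the subtree rooted at }c}U_{\sigma c'}^2>v^2d(c)/2 .$$

**Lemma 1** *Let $U\in\mathcal H_B$. In each row, $\mathrm{sk}_v(U)$ is closed under taking parents. It has at most $2B^2H/v^2$ entries, and the restriction $Z$ of $U$ to it satisfies $|U-Z|_*\le v$.*

*Proof.* Passing to a parent enlarges the subtree and lowers the threshold. Subtrees at level $d$ are disjoint, so that level contributes at most $2B^2/(v^2d)$ entries. Now fix a row and a history, and let $d$ be the first level at which the history leaves the skeleton. By Cauchy–Schwarz, the omitted score is at most $(v^2d/2)^{1/2}(\sum_{l\ge d}l^{-2})^{1/2}\le v$ in absolute value. ∎

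Let the *grid* be the multiples of $1/(mH)$ in $[-B,B]$. A skeleton entry with a grid value is specified by a pointer to its parent, one symbol and the value. For $v\ge1/m$ this takes $O(\lambda)$ bits. In particular, $\mathcal H_B$ has $|\cdot|_*$-entropy $O(\lambda^2B^2/v^2)$ at these scales, and Dudley's integral gives Theorem 1 in our normalization with the bound $O(\lambda^2B\sqrt{r/m})$.

A *key* $\kappa$ is either a node or an entry. Its frequency in $x$ is

$$\nu_c(x)=\frac1{|x|}\sum_t\psi_{t,c},\qquad \nu_{(\sigma,c)}(x)=\frac1{|x|}\sum_t\psi_{t,c}\,\mathbb 1[x_t=\sigma].$$

Note that $\sum_\kappa\nu_\kappa(x)\le2H$.

For a tree $U$, let $p_t$ be the distribution with $p_{t,\sigma}\propto\exp(\mathbb 1[\sigma\ne x_t]+(U\psi_t)_\sigma)$, and put

$$f_{(\sigma,c)}(U,x)=\frac1{|x|}\sum_t\psi_{t,c}\,p_{t,\sigma}.$$

The gradient $g(U,x)$ of $L(\cdot,x)$ has entries $g_i=f_i-\nu_i$. We have $\|g\|\le2$, $\|g\|_\infty\le1$, $\|g\|_1\le2H$ and $\sum_if_i\le H$.

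### 3.2. From a guess to $r$ trees

A *scale* is a triple $(h,\alpha,n)$. Here $h\in[\epsilon/4,2B]$ and $n\in[1,s]$ are powers of two, and $\alpha$ is either zero or a power of two in $[\epsilon,41\delta]$. There are $O(\lambda^3)$ scales. For a given scale put $v=\sqrt h/10$ and $\Lambda=\lambda^7h/\delta$.

Each round uses three fresh batches $S_1,S_2,S_3$ of $s$ sequences. A *guess* consists of:

1. Parent-closed sets of entries $\mathcal T_1,\dots,\mathcal T_r$ of total size at most $n$, subsets $\mathcal T_j'\subseteq\mathcal T_j$, and grid-valued trees $Z_j\in\mathcal H_B$ supported on $\mathcal T_j$.
2. A list of $2n$ members of $S_1$, each with a label in $[r]$.
3. Bits $\beta_1,\dots,\beta_n$.

There are $\exp(O(n\lambda))$ guesses at each scale.

Let $K$ be the convex set of tuples $(W_1,\dots,W_r)\in\mathcal H_B^r$ such that $W_j=Z_j$ on $\mathcal T_j$ and $|W_j-Z_j|_*\le v$ for all $j$. A sequence $x$ with label $j$ defines a vector $y$ in the space of tuples. Its $j$th block is $g(Z_j,x)$ with the entries in $\mathcal T_j$ set to zero, and its other blocks vanish. The list thus gives vectors $y^1,\dots,y^{2n}$.

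For a coordinate $i$ and a power of two $\tau\in[1/(2m),1]$, say that $y$ *shows* $(i,\tau)$ if $\tau\le|y_i|<2\tau$. Form $\bar y$ by zeroing each coordinate at which $y$ shows a pair that none of $y^1,\dots,y^n$ shows. Starting from $W=(Z_1,\dots,Z_r)$, perform the projected updates

$$W\leftarrow\Pi_K\big(W-\eta\beta_l\,\bar y^{\,n+l}\big),\qquad l=1,\dots,n,\qquad \eta=B\sqrt{r/(n\Lambda)}.$$

### 3.3. From $r$ trees to a candidate

If $\alpha=0$, the *candidate* of the guess is $\{W_1,\dots,W_r\}$. Otherwise we add perturbations of these trees, as follows.

For each $j$ and key $\kappa$ we define a distribution $P_j(\cdot\mid\kappa)$ on entries. If $\kappa$ is an entry, it is the point mass at $\kappa$. If $\kappa$ is a node $c$, it is supported on the entries $(\sigma,c)\notin\mathcal T_j'$, with probabilities proportional to $\exp((Z_j'\psi(c))_\sigma)$. Here $Z_j'$ is the restriction of $Z_j$ to $\mathcal T_j'$. If there is no such entry, we use the zero measure.

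Let $F$ be the current pool. Call $(j,i)$ *useful* for $x$ if

$$L(W_j,x)-\alpha|g_i(W_j,x)|+H\alpha^2f_i(W_j,x)\le L(F,x)-h/2 .$$

Call $\kappa$ *crowded* in $x$ if $\sum_{(j,i)\text{ useful for }x}P_j(i\mid\kappa)>\sqrt r$. Define

$$\mu_{ji}=\sum_{x'\in S_2}\sum_\kappa\nu_\kappa(x')P_j(i\mid\kappa)\Big(\frac1{\sqrt r}+\mathbb 1\big[(j,i)\text{ useful for }x',\ \kappa\text{ not crowded in }x'\big]\Big).\tag{1}$$

In words, a key that helps only a few trees is given to all of those trees, and every key is also spread thinly over all $r$ trees. Each of the two terms costs a factor of at most $\sqrt r$, so

$$\sum_{j,i}\mu_{ji}\le4Hs\sqrt r.\tag{2}$$

Let $\bar\mu_{ji}=\min\{1,\mu_{ji}\}$ and

$$R_j=\Big\lceil\lambda\delta^2B^{-2}\sum_i\bar\mu_{ji}+\lambda^3\delta^2/\epsilon\Big\rceil .$$

For each $j$, draw $R_j$ independent matrices $V$ with independent entries. Entry $i$ equals $\alpha$ or $-\alpha$, each with probability $\bar\mu_{ji}/(2R_j)$, and is zero otherwise. The candidate consists of the trees $W_j$ and of those $W_j+V$ for which $\|V\|\le B$.

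### 3.4. The full algorithm

A candidate $C$ *improves* $x$ if $L(C,x)\le L(F,x)-h/4$.

> **initialize:** $F=\{0\}$
>
> **repeat** $J$ times:
> 1. Take fresh batches $S_1,S_2,S_3$.
> 2. At each scale, build the candidates of all guesses, and select one that improves the most members of $S_3$.
> 3. Add all selected candidates to $F$.

## 4. Analysis

We first state the limit on what any learner can achieve.

**Theorem 2** *There is an absolute constant $C$ such that, if $k\ge C(mR)^2$ and $T\ge C\sqrt{mR}\,\ln k$, then*

$$\mathcal E\gtrsim rB\sqrt{\frac{u_*}{mR}}+\frac{rB^2}{m\ln k},\qquad u_*=\max\Big\{1,\ \min\Big\{\sqrt r,\ \sqrt{R/r},\ \frac{B^2}{\ln^2k}\Big\}\Big\}.$$

In particular, for such $k$ and $T$, a pool of $O(r)$ trees cannot improve Theorem 1 by more than logarithmic factors. The next theorem needs no assumption on $k$ or $T$.

**Theorem 3** *The algorithm of Section 3 returns at most $R$ trees in $\mathcal H_{2B}$. For every $\mathcal D$, its expected excess loss is*

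$$\tilde O\left(\frac{r^{5/4}B}{\sqrt{mR}}+\frac{rB^2}m\right).$$

**Corollary 1** *If $k$ and $T$ are as in Theorem 2, $R\ge r^2$ and $B\ge r^{1/4}\ln k$, then*

$$\mathcal E=\tilde\Theta\left(\frac{r^{5/4}B}{\sqrt{mR}}+\frac{rB^2}m\right).$$

### 4.1. Proof of Theorem 2

We prove the two terms separately. In each case we choose $\mathcal D$ at random and bound the average excess loss.

Let $\ell_0=\ell(0,y)\in[\ln k,1+\ln k]$. Then $\ell(z,y)=\ell_0-z_y+\ln\sum_\sigma p_\sigma e^{z_\sigma}$, for a distribution $p$ with all $p_\sigma\le2/k$.

For $U\in\mathcal H_{2B}$, let $\rho_y$ be $\sqrt2$ times the norm of row $y$. Jensen's inequality and $\ell\ge0$ give, for every history,

$$\ell(U\psi,y)\ge(\ell_0-\rho_y)_+-\frac{4B}{\sqrt k},\qquad\sum_y\rho_y^2\le8B^2.\tag{3}$$

In the other direction, if $z$ equals $\theta>0$ on at most $n$ symbols and vanishes elsewhere, then

$$\ell(z,y)\le\ell_0-z_y+2n(e^\theta-1)/k.\tag{4}$$

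**The distribution for the first term.** Let $u$ be the largest prime not exceeding

$$\min\big\{\sqrt{r/2},\ \sqrt{R/r},\ B^2/(32\ln^2k)\big\}.$$

Assume for now that it exists. By Bertrand's postulate, $u\gtrsim u_*$. Let $C_1$ be a large integer, take $C$ large in terms of $C_1$, and set

$$b=\Big\lfloor\frac{B^2}{32u\ln^2k}\Big\rfloor,\qquad N=\Big\lceil\frac{C_1mR}{ru}\Big\rceil,\qquad n=\Big\lceil\frac{2N}r\Big\rceil,\qquad\theta=\frac B{\sqrt{2n}} .$$

Since $N\ge m\ge rB^2$, we have $B\sqrt{r/(6N)}\le\theta\le1$.

Reserve $b$ symbols, called *types*, for each point of the plane $\mathbb F_u^2$. Also reserve $N$ disjoint *blocks* of $C_1R$ symbols each. The alphabet is large enough for this. Independently for each block, choose a uniform hidden symbol in the block and a uniform non-vertical line in the plane.

To draw a sequence, pick a uniform block, and let $\sigma$ be its hidden symbol. Pick $a$ uniformly among the $ub$ types on the block's line. With $t=\lfloor T/3\rfloor$, output $2t$ copies of $a$ followed by $t$ copies of $\sigma$.

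**The benchmark.** Split the blocks of each line into as few groups of size at most $n$ as possible. There are at most $N/n+u^2\le r$ groups. The tree of a group has root entry $\theta$ for each of its hidden symbols. For each type $a$ on its line, it also has the entry $4\ln k$ in row $a$ at node $a$. Its squared norm is at most $n\theta^2+16ub\ln^2k\le B^2$.

On a sequence from its group, this tree loses $O(\ln k)$ at positions $1$ and $2t+1$. It loses at most $e^2/k$ on each of the other copies of $a$, and (4) applies to the other copies of $\sigma$. Hence

$$3L(F^*,x)\le\ell_0-\theta+\frac{4n\theta}k+O\Big(\frac1k+\frac{\ln k}T\Big)\le\ell_0-\frac\theta2.\tag{5}$$

**The learner.** Say that $U$ *covers* a type $a$ if $\rho_a\ge\ell_0/2$. By (3), a tree covers at most $32B^2/\ln^2k\le2048ub$ types. Also by (3),

$$3L(U,x)\ge\ell_0-X_U-\frac{12B}{\sqrt k},\qquad X_U=\rho_\sigma\,\mathbb 1[U\text{ covers }a].\tag{6}$$

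Let $E_0,E_1,E_2$ be the events that the test block occurred in training never, once, and at least twice. Then $\mathbb P(E_1)\le m/N$ and $\mathbb P(E_2)\le(m/N)^2$. Conditionally on the training set and the learner's coins, every $U\in F$ satisfies

$$\mathbb E[X_U^2;E_0]\le\frac{8B^2}{NC_1R},\qquad\mathbb E[X_U^2;E_1]\le\frac{8B^2}N\cdot\frac{2049}u,\qquad\mathbb E[X_U^2;E_2]\le\frac{8B^2}N .$$

The third bound follows from (3). The first holds because the hidden symbol of an unseen block is still uniform.

For the second, the line of a block seen once is uniform among the $u$ lines through the observed point. The test point equals the observed point with probability $1/u$. Every type at another point has probability at most $1/(u^2b)$. So the test type is covered with probability at most $2049/u$.

We bound $\max_UX_U^2$ by $\sum_UX_U^2$ and apply Cauchy–Schwarz on each event. This gives

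$$\mathbb E\max_{U\in F}X_U\lesssim B\sqrt{\frac RN}\Big(\frac1{\sqrt{C_1R}}+\sqrt{\frac m{Nu}}+\frac mN\Big)\lesssim B\sqrt{\frac r{C_1N}},$$

where the last step uses $m/N\le ru/(C_1R)$ and $u\le\sqrt{R/r}$. The hidden constants here do not depend on $C_1$. For large $C_1$, both this quantity and $12B/\sqrt k$ are at most $\theta/8$. By (5) and (6), the average excess loss is at least $\theta/12\gtrsim rB\sqrt{u/(mR)}$.

If the prime $u$ does not exist, then $u_*\le64$. In that case take $u=1$, omit the types, and output the single symbol $\sigma$. There are $\lceil N/n\rceil\le r$ groups, and the same calculation applies with $X_U=\rho_\sigma$ and without the factor 3.

**The second term.** Now set

$$\theta=\min\{B,\tfrac12\ln k\},\qquad n=\lfloor B^2/\theta^2\rfloor,\qquad N=rn\le m,\qquad\omega=\frac N{12m}.$$

Hide one uniform symbol in each of $N$ disjoint blocks of size $\lfloor k/N\rfloor$. A sequence is a single symbol. With probability $\omega$ it is the hidden symbol of a uniform block, and otherwise it is uniform in $\Sigma$. We tell the learner which case produced each training sequence.

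Use $r$ trees, each with root entry $\theta$ on $n$ of the hidden symbols. By (4), their loss is at most $\ell_0-\omega\theta+2n/\sqrt k$.

By (3), a tree of the learner gains at most $\min\{\rho_y,\ell_0\}+4B/\sqrt k$ over $\ell_0$, and $\min\{\rho_y,\ell_0\}\le3\theta$. The probability that the test draw selects a block already revealed in training is at most $\omega\cdot m\omega/N=\omega/12$. Outside this event, each symbol carries conditional mass at most $2/k$, so $\max_U\rho_y$ contributes at most $4B\sqrt{R/k}$. The average excess loss is therefore at least

$$\tfrac34\omega\theta-2n/\sqrt k-8B\sqrt{R/k}.$$

Since $n\theta\ge\max\{n,B/2\}$ and $k\ge C(mR)^2$, this is at least $\omega\theta/2\gtrsim rB^2/(m\ln k)$. ∎

### 4.2. Proof of Theorem 3

The proof rests on a dichotomy. If large gradient entries seldom recur in different sequences, the benchmark can be approximated from little data. If they recur often, then perturbing them gains more than the approximation loses.

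**Lemma 2** *Write $D=L(U+V,x)-L(U,x)-\langle g(U,x),V\rangle$. Then $0\le D\le|V|_*^2/2$. If $|V|_*\le1$, then also*

- $D\le H\sum_if_i(U,x)V_i^2$,
- $|f_i(U+V,x)-f_i(U,x)|\le7|V|_*\,f_i(U,x)$ *for every $i$,*
- $\|g(U+V,x)-g(U,x)\|\le10|V|_*$.

*Proof.* Fix a position and let $w=V\psi_t$. The second derivative of $\ell$ along $w$ is a variance of $w$, so it lies in $[0,\|w\|_\infty^2]$.

If $\|w\|_\infty\le1$, then $\ln\sum_\sigma p_\sigma e^{w_\sigma}\le\sum_\sigma p_\sigma(w_\sigma+w_\sigma^2)$, and $w_\sigma^2\le H\sum_c\psi_{t,c}V_{\sigma c}^2$ by Cauchy–Schwarz. Moreover, each $p_\sigma$ changes by at most $(e^{2\|w\|_\infty}-1)p_\sigma\le7\|w\|_\infty p_\sigma$. Averaging over positions gives the claims. ∎

The next lemma analyzes Section 3.2. Absolute values of vectors are taken coordinatewise.

**Lemma 3** *Fix a scale, part 1 of a guess, and $U\in K$. Suppose that $y,y^1,\dots,y^{2n}$ are i.i.d., and that $y=y'+y''$ with*

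$$\mathbb E\|y'\|^2+n\big\|\mathbb E|y''|\big\|^2+2H/m\le\Lambda .$$

*Then the bits can be chosen, as a randomized function of $y^1,\dots,y^{2n}$, so that $\mathbb E\langle y,W-U\rangle_+\lesssim B\sqrt{r\lambda\Lambda/n}$.*

*Proof.* Let $\pi=\pi(i,\tau)$ be the probability that $y$ shows $(i,\tau)$. Let $\pi'$ be the probability that it does so with $|y_i'|\ge\tau/2$, and define $\pi''$ likewise. Since $\pi\le\pi'+\pi''$, we have $\pi\min\{1,n\pi\}\le2\pi'+4n(\pi'')^2$. Therefore

$$M:=\sum_{i,\tau}\tau^2\pi\min\{1,n\pi\}\le8\,\mathbb E\|y'\|^2+16n\big\|\mathbb E|y''|\big\|^2\le16\Lambda .$$

Coordinates that show no pair are smaller than $1/m$ in absolute value. Hence $\mathbb E\|\bar y\|^2\le4M+2H/m\lesssim\Lambda$.

Let $\xi=\mathbb E[\,|y-\bar y|\mid y^1,\dots,y^n]$. There are $O(\lambda)$ values of $\tau$, so

$$\mathbb E\|\xi\|^2\lesssim\lambda\sum_{i,\tau}\tau^2\pi^2(1-\pi)^n\le\lambda M/n .$$

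Let $W^l$ be the iterate before step $l$, and choose $\beta_l=\mathbb 1[\langle\bar y^{\,n+l},W^l-U\rangle>0]$. The set $K$ has diameter at most $2B\sqrt r$. Telescoping $\|W^l-U\|^2$ gives

$$\sum_l\langle\bar y^{\,n+l},W^l-U\rangle_+\le\frac{2rB^2}\eta+\frac\eta2\sum_l\|\bar y^{\,n+l}\|^2 .$$

Pick $l$ uniformly and set the bits from $l$ onward to zero, so that $W=W^l$. Since $y^{n+l}$ is independent of all earlier vectors, $\mathbb E\langle\bar y,W-U\rangle_+\lesssim B\sqrt{r\Lambda/n}$. Replacing $\bar y$ by $y$ adds at most $2B\sqrt r\,\mathbb E\|\xi\|$. ∎

We turn to the perturbations. Let $I(x)=\sum_{(j,i)\text{ useful for }x}\mu_{ji}$.

**Lemma 4** *Every candidate has at most $2r+\lambda^3\sqrt r\,s\delta^2/B^2$ trees. If $\alpha>0$, it improves a given $x$ with probability at least $\min\{1,I(x)\}/16$ over the perturbations.*

*Proof.* The size bound follows from (2) and $r/\epsilon=\delta s/(\lambda^{15}B^2)$.

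Inspect the useful entries of all the random matrices in a fixed order, and stop at the first nonzero one. We find one with probability at least $1-e^{-\min\{1,I(x)\}}\ge\min\{1,I(x)\}/2$.

Condition on it being entry $i$ of a matrix $V$ drawn for $W_j$, and let $V'$ be the rest of that matrix. The conditioning forces some entries of $V'$ to zero and leaves the others unchanged. With probability at least $1/4$, we have both $g_iV_i=-\alpha|g_i|$ and $\langle g,V'\rangle\le0$, where $g=g(W_j,x)$. By the choice of $R_j$,

$$\mathbb E\|V'\|^2\lesssim\frac{B^2}\lambda,\qquad\mathbb E\,H\sum_{i'}f_{i'}(W_j,x)(V'_{i'})^2\le\frac{H^2\alpha^2}{R_j}\lesssim\frac h\lambda .$$

By Markov's inequality, with probability at least $7/8$ we have $\|V\|\le B$ and $H\sum_{i'}f_{i'}(W_j,x)(V'_{i'})^2\le h/4$.

All these events hold together with probability at least $1/8$. Since $|V|_*\le H\alpha\le1$, Lemma 2 and the definition of usefulness then give $L(W_j+V,x)\le L(F,x)-h/4$. ∎

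Let $F^*=(U_1^*,\dots,U_r^*)$ be an optimal benchmark, with its entries rounded toward zero to the grid. Since $\|g\|_1\le2H$, the rounding costs at most $2/m$.

**Lemma 5** *If $\Delta=L_{\mathcal D}(F)-L_{\mathcal D}(F^*)\ge\epsilon$ at the start of a round, then the round decreases $L_{\mathcal D}(F)$ by at least $\Delta/\lambda^5$ in expectation.*

*Proof.* Let $j(x)$ index a best tree of $F^*$ for $x$. Put $g^*(x)=g(U^*_{j(x)},x)$ and $A=\{x:L(F^*,x)\le L(F,x)\}$. Define $P_j$ as in Section 3.3, taking $\mathcal T_j'=\mathrm{sk}_1(U_j^*)$ and letting $Z_j'$ be the restriction of $U_j^*$ to this set.

*Step 1: recurring gradient entries.* Let $x\in A$, $j=j(x)$ and $i=(\sigma,c)\notin\mathrm{sk}_1(U_j^*)$. Consider any row whose entry at $c$ lies outside this skeleton. In that row, $Z_j'$ gives the same score to all histories through $c$, and the score of $U_j^*$ differs from it by at most 1. It follows that

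$$f_i(U_j^*,x)\le e^3\,\nu_c(x)P_j(i\mid c).$$

Suppose that $g_i^*(x)\ne0$. Choose $\kappa\in\{c,i\}$ to maximize $\nu_\kappa(x)P_j(i\mid\kappa)$. Round $\nu_\kappa(x)$ and $|g_i^*(x)|$ down to powers of two $\nu$ and $\tau$, and let $e=(j,i,\kappa,\nu,\tau)$. Define

- $\phi_e=\nu P_j(i\mid\kappa)$,
- $\alpha_e$ as $\delta\tau/\phi_e$ rounded down to a power of two,
- $h_e=\alpha_e\tau$.

Writing $\tau_e=\tau$, we have

$$\max\{\tau_e,\ f_i(U_j^*,x)\}\le41\phi_e,\qquad\alpha_e\le41\delta,\qquad\tau_e^2\le\frac{2h_e\phi_e}\delta,\qquad\alpha_e^2\phi_e\le\delta h_e.\tag{7}$$

For each $x$, the numbers $\phi_e$ are at most 1 and sum to at most $2H$.

Call $e$ a *mark* of $x$ if $h_e\ge\epsilon$. For marks, each of $\nu,\tau,\alpha_e,h_e$ lies in $[\epsilon/41,1]$ and so takes $O(\lambda)$ values. Let $\pi_e$ be the probability that $x\sim\mathcal D$ lies in $A$ and has the mark $e$. Put

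$$q_e=\min\{1,s\pi_e\},\qquad G=\sum_e\pi_eq_e\phi_eh_e,\qquad\Gamma=\max\{G,\Delta\}.$$

For $x\in A$, place $g^*(x)$ in block $j(x)$ and delete its entries in $\mathrm{sk}_1(U^*_{j(x)})$. Write the result as $g'+g''$, where $g''$ consists of the entries whose marks have $s\pi_e<1$. By (7), unmarked entries contribute $O(H\epsilon/\delta)$ to $\|g'\|^2$, and $\sum_e\pi_eq_e\tau_e^2\le2G/\delta$. Each pair $(j,i)$ has $O(\lambda^2)$ possible marks, so Cauchy–Schwarz gives

$$\mathbb E\,\mathbb 1_A\|g'\|^2+s\big\|\mathbb E\,\mathbb 1_A|g''|\big\|^2\lesssim\frac{H\epsilon}\delta+\lambda^2\sum_e\pi_eq_e\tau_e^2\lesssim\frac{\lambda^2\Gamma}\delta.\tag{8}$$

*Step 2: the scale.* We choose $h$, $\alpha$ and a function $w$ with values in $[0,1]$, supported on $A$, whose mean $\omega$ satisfies

$$\omega h\ge\Gamma/\lambda^4.\tag{9}$$

- **Case I, $\Delta\ge G$.** Take $\alpha=0$ and $w(x)=\mathbb 1[L(F,x)-L(F^*,x)\ge h]$. This difference is at most $2B$ because $0\in F$, and its values below $\epsilon/2$ contribute at most $\Delta/2$ to its mean. So some power of two $h\in[\epsilon/4,2B]$ satisfies (9).
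- **Case II, $G>\Delta$.** Among the $O(\lambda^2)$ values of $(\alpha_e,h_e)$, let $(\alpha,h)$ contribute the most to $G$. Let $\mathcal M$ be the set of marks with these values. Take $w(x)=\frac1{2H}\sum q_e\phi_e$, summing over the marks of $x$ in $\mathcal M$. Then $\omega h\gtrsim G/(\lambda^2H)$, which gives (9).

Let $n$ be the largest power of two not exceeding $\omega s/\lambda^2$. By (9),

$$nh\ge\frac{\epsilon s}{2\lambda^6}=\frac{\lambda^9rB^2}{2\delta},\tag{10}$$

and in particular $n\ge1$. Let $Q$ be the distribution with density $w/\omega$ relative to $\mathcal D$.

*Step 3: a good guess.* Take $\mathcal T_j=\mathrm{sk}_v(U_j^*)$, and let $Z_j$ be the restriction of $U_j^*$ to it. By Lemma 1 and (10), the total size is at most $n$, and $U^*=(U_1^*,\dots,U_r^*)$ lies in $K$. In Case II we have $v\le1$, so $\mathrm{sk}_1(U_j^*)\subseteq\mathcal T_j$ is a legal choice of $\mathcal T_j'$. In Case I the algorithm does not use $\mathcal T_j'$.

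Accept each $x\in S_1$ independently with probability $w(x)$. With probability at least $1/2$, at least $2n$ sequences are accepted. Condition on this event. The first $2n$ of them are i.i.d. from $Q$, and we list them with the labels $j(x)$.

We check the hypothesis of Lemma 3. Suppose $v\le1$. By Lemma 2, $y$ is the restriction of $g'+g''$ to the entries outside the sets $\mathcal T_j$, plus a vector of squared norm at most $100v^2=h$. Let $y''$ be the restriction of $g''$, and let $y'=y-y''$. By (8), (9) and $n\le\omega s$,

$$\mathbb E_Q\|y'\|^2+n\big\|\mathbb E_Q|y''|\big\|^2\lesssim\frac{\lambda^2\Gamma}{\delta\omega}+h\lesssim\frac{\lambda^6h}\delta .$$

If $v>1$, then $\|y\|^2\le4\le h$, and we take $y''=0$. In both cases Lemma 3 applies. Together with (10), it gives $\mathbb E\langle y,W-U^*\rangle_+\lesssim h/\sqrt\lambda$.

For $j=j(x)$, Lemma 2 applied at $Z_j$ gives

$$L(W_j,x)-L(U_j^*,x)\le\langle y,W-U^*\rangle+v^2/2 .$$

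Call $x$ *close* if the left side is at most $h/8$. By Markov's inequality,

$$\mathbb E_W\,Q(x\text{ is close})\ge1/2.\tag{11}$$

*Step 4: its candidate improves an expected mass $\gtrsim\omega$.* In Case I, every close $x$ with $w(x)=1$ is improved, so (11) suffices.

In Case II, let $x$ be close and have a mark $e=(j,i,\kappa,\nu,\tau)\in\mathcal M$. Since $|W_j-U_j^*|_*\le2v\le1$, Lemma 2 and (7) give

$$H\alpha^2f_i(W_j,x)\lesssim H\delta h,\qquad\alpha\,|g_i(W_j,x)-g_i^*(x)|\lesssim\alpha v\phi_e\le h\sqrt\delta .$$

Both quantities are at most $h/8$. Moreover $\alpha|g_i^*(x)|\ge h$ and $L(W_j,x)\le L(F,x)+h/8$. Hence $(j,i)$ is useful for $x$.

Say that this mark is *witnessed* if some close $x'\in S_2$ has the same mark, and $\kappa$ is crowded in both $x$ and $x'$ or in neither. We claim that

$$I(x)\ge\sum_{e\text{ witnessed}}\phi_e.\tag{12}$$

Indeed, if $\kappa$ is not crowded in $x$, the indicator term of (1) for $(x',\kappa,j,i)$ contributes at least $\phi_e$. If $\kappa$ is crowded in $x$, the $1/\sqrt r$ terms for $(x',\kappa)$, summed over all pairs useful for $x$, contribute at least $\nu_\kappa(x')\ge\nu$. This pays for all the marks of $x$ with key $\kappa$, since their weights $\phi_e$ sum to at most $\nu$. No term of (1) is used twice, which proves (12).

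Given $W$, let $\gamma_e$ be the probability that $x$ is close, conditionally on having the mark $e$. One of the two alternatives, crowded or not, accounts for at least half of this probability. So the probability that $x$ is close and has $e$ as a witnessed mark is at least

$$\frac{\gamma_e\pi_e}2\Big(1-\big(1-\tfrac12\gamma_e\pi_e\big)^s\Big)\ge\frac{\gamma_e^2\pi_eq_e}8 .$$

The weights $\pi_eq_e\phi_e/(2H\omega)$ sum to one over $\mathcal M$, and the weighted average of $\gamma_e$ is exactly $Q(x\text{ is close})$. By (11), (12) and Jensen's inequality,

$$\mathbb E\min\{1,I(x)\}\ge\frac1{2H}\,\mathbb E\sum_{e\text{ witnessed}}\phi_e\ge\frac\omega{32}.$$

Lemma 4 now proves the claim of this step. Removing the conditioning of Step 3 loses a factor of at most two.

*Step 5: selection.* Fix all the candidates at the chosen scale. Let $P(C)$ be the $\mathcal D$-probability that $C$ improves $x$, and let $\hat P(C)$ be the corresponding frequency in $S_3$. Since $\mathbb E\,e^{s(\hat P(C)-2P(C))}\le1$, we have

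$$\mathbb E\max_C\big(\hat P(C)-2P(C)\big)\lesssim n\lambda/s\le\omega/\lambda .$$

The selected candidate $\hat C$ therefore satisfies $2\,\mathbb EP(\hat C)\ge\max_CP(C)-O(\omega/\lambda)$. Taking expectations over the candidates and using Step 4 gives $\mathbb EP(\hat C)\gtrsim\omega$. The expected decrease in loss is thus $\gtrsim\omega h\ge\Delta/\lambda^4$, and so at least $\Delta/\lambda^5$. ∎

**Completing the proof.** The zero tree has excess loss at most $2B$, which settles the case $\epsilon\ge2B$. If $R<\lambda^{10}r$, the bound $O(\lambda^2B\sqrt{r/m})$ of Theorem 1 is at most $\epsilon$.

Otherwise, let $\Delta_l$ be the value of $\Delta$ after $l$ rounds. It never increases, so Lemma 5 gives

$$\mathbb E\Delta_{l+1}\le\mathbb E\Delta_l-\lambda^{-5}\,\mathbb E\big[\Delta_l\,\mathbb 1[\Delta_l\ge\epsilon]\big]\le\mathbb E\Delta_l-\lambda^{-5}(\mathbb E\Delta_l-\epsilon).$$

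Hence $\mathbb E\Delta_J\le\epsilon+2Be^{-\lambda}$. Including the rounding of $F^*$, the expected excess loss is at most $2\epsilon$.

Finally, by Lemma 4 the number of trees is at most

$$1+O(\lambda^3J)\Big(2r+\frac{\lambda^{33}r^{5/2}B^2}{s\epsilon^2}\Big)\lesssim\lambda^9r+\frac R{\lambda^2}\lesssim\frac R\lambda,$$

which is less than $R$. ∎

## 5. Related Work

The closest earlier work is Eban et al. (2012), from which we take the model, the class and the loss. They consider $R=r$ and give no lower bound. To our knowledge, their rate was the best published one for this problem, up to logarithmic factors.

Minima and maxima of $r$ functions have also been studied in vector quantization (Bartlett et al., 1998), for portfolios of predictions (Dinitz et al., 2022), and through the fat-shattering dimension (Attias and Kontorovich, 2024). These results concern a learner and a benchmark of equal size, or uniform convergence over pools of a given size. Uniform convergence bounds get worse as the pool grows, whereas the bound of Theorem 3 improves.

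Extra predictions are known to reduce regret in other models. Bhaskara et al. (2023) and Di Gregorio et al. (2026) let an online learner probe several actions before committing to one. Moran et al. (2023) obtain negative regret in classification by enlarging the list of labels. Our question differs in that the pool is fixed before the test sequence arrives, and is compared with the best of $r$ trees on each sequence.

Several of our tools are borrowed. The skeleton follows the idea that Lifshits (2012) used to bound the entropy of summation operators on trees. Enumerating the possible runs of a learner and then selecting among them appears in Ben-David et al. (2009) and Hopkins et al. (2022). Lemma 3 combines online gradient descent (Zinkevich, 2003) with a missing-mass estimate in the style of Good (1953). The treatment of crowded keys is a form of the high-degree/low-degree split used in graph algorithms (Aingworth et al., 1999).

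## 6. Discussion

We have determined, up to logarithmic factors, how many training sequences a larger pool can save in the range of Corollary 1. The factor $r^{5/4}$ has the same source in both bounds. In the lower bound, a point lies on about $\sqrt r$ lines, and a tree covers about a $1/\sqrt r$ fraction of the plane. In the algorithm, these are the two costs balanced in (1).

Some questions remain open. For $R<r^2$, or for small $B$, our bounds do not match. For instance, if $r\le R\le r^2$ and $B\ge r^{1/4}\ln k$, Theorem 2 gives $B\sqrt{r/m}\,(r/R)^{1/4}$, and we do not claim that this is tight. The lower bound also needs a large alphabet, and it does not apply to forecasters that keep updating their trees on the test sequence.

On the algorithmic side, our method takes exponential time, and we have not tried to optimize its logarithmic factors. It also uses trees of norm $2B$. The lower bound holds a fortiori for pools inside $\mathcal H_B$, but we have not shown that such pools attain it.

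## References

- D. Aingworth, C. Chekuri, P. Indyk and R. Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. Comput.*, 1999.
- I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. *JMLR*, 2024. arXiv:2110.04763.
- P. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
- M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Algorithms with prediction portfolios. arXiv:2210.12438, 2022.
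- E. Eban, A. Birnbaum, S. Shalev-Shwartz and A. Globerson. Learning the experts for online sequence prediction. *ICML*, 2012. arXiv:1206.4604.
- I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- M. Lifshits. Bounds for entropy numbers for some critical operators. *Trans. Amer. Math. Soc.*, 2012.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.
- S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili. List online classification. arXiv:2303.15383, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
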